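# Exact higher-order conditions for strict local Pareto minima of perturbed convex semialgebraic problems in terms of anisotropic lower derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study componentwise lower directional derivatives of order $m$ in which the increment $tv$ is replaced by an anisotropic dilation of $v$. Each objective on $\mathbb R^n$ is assumed to be the sum of a convex semialgebraic function and a function with a finite $m$-th order directional derivative. The constraints are either convex and semialgebraic, with no qualification condition, or of the same type as the objectives and subject to an error bound. For every $m$, we construct a dilation for which these derivatives give a necessary and sufficient condition for strict local Pareto minimality of order $m$, as well as the exact growth constant. For smooth data of this type with a linear error bound, the dilation is computed by a finite recursion.

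## 1. Introduction

In [1] Rahmo and Studniarski extended the $m$-th order lower and upper directional derivatives of [2] to vector functions. They obtained necessary conditions for strict local Pareto minima of order $m$ from the upper derivative, and sufficient conditions from the lower one. Polyhedral ordering cones were later treated in [3]. The two kinds of conditions meet in [1, Theorem 17], under the assumption that a finite derivative $d^mf(\bar x;y)$ exists for all $y$. For a $C^m$ function, this means that all derivatives of orders $1,\dots,m-1$ vanish at $\bar x$.

An exact criterion for arbitrary data is obtained by applying [2] to the scalar function $F^S$, equal to $\max_i(f_i-f_i(\bar x))$ on the feasible set $S$ and to $\infty$ elsewhere. See [4,5] for related characterizations and [6, Proposition 3.14] for the growth constant. This leaves the problem of computing the derivative of $F^S$ from the individual objectives and constraints. The sum rule [6, Corollary 2.9] again requires a finite $m$-th order derivative. For $m=2$ there is a calculus based on parabolic derivatives and regularity assumptions [7,8]. We know of no exact rule of arbitrary order that covers even convex semialgebraic data.

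In this paper we prove such a rule (Theorem 13) and use it to close the gap between the conditions of [1] for a larger class of problems (Theorem 18). We allow $f=\varphi+\psi$, where $\varphi$ is convex and semialgebraic and only $\psi$ satisfies the assumption of [1, Theorem 17]. This class contains, for every $m$, all convex $C^m$ functions and all convex semialgebraic functions. Convex semialgebraic constraints need no qualification condition. Nonconvex constraints of the same type as $f$ are allowed under an error bound. Arbitrary feasible sets are allowed when the new derivative of $f$ exists and is finite, and for $\varphi=0$ this case is [1, Theorem 17]. Two examples show that neither convexity nor semialgebraicity of $\varphi$ can simply be omitted. For $C^2$ data and $m=2$, conditions without a gap are classical, and we claim no novelty in that case.

Our main tool is a normal form for nested semialgebraic families of convex sets. Its closest predecessor known to us is Schulz's weighted homogeneous normal form of a smooth convex function of finite type [9]. We also use the interior point argument familiar from the convergence of intersections of convex sets [10, Theorem 4.32]. The recursion of Section 8 is related to the degree of singularity of convex quadratic systems [11]. Worst-case error bound exponents for convex polynomial systems of degree $d$ were given in [12], and the sharp value $1/d^n$ in [13]. Our recursion instead decides the order of an individual smooth convex problem.

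## 2. Dilations and families of convex sets

The space $\mathbb R^n$ carries the Euclidean norm, and $\mathbb B$ is its closed unit ball. The letter $c$ denotes positive constants which may change from line to line.

Sets and functions defined from semialgebraic data by first-order formulas are semialgebraic. We need two further standard facts [14,15].

**(S1)** A semialgebraic function $h:(0,t_0)\to\mathbb R$ either vanishes for all small $t$, or satisfies $h(t)=bt^a+o(t^a)$ as $t\to0^+$, with $b\ne0$ and $a\in\mathbb Q$. In particular, it has a limit in $[-\infty,\infty]$ as $t\to0^+$.

**(S2)** If $h_1,h_2$ are continuous semialgebraic functions on a compact semialgebraic set and $h_2^{-1}(0)\subset h_1^{-1}(0)$, then $|h_1|^N\le c|h_2|$ for some positive integer $N$.

**Definition 1.** Let $\mathbb R^n=X_1\oplus\dots\oplus X_l$ with nonzero subspaces $X_j$, and let $1\le w_1<\dots<w_l$ be rational numbers. Denote by $x^{(j)}$ the component of $x$ in $X_j$. The *dilation* with *weights* $w_j$ is the family $A=(A_t)_{t>0}$ of linear maps
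$$A_tx:=\sum_j t^{w_j}x^{(j)}.$$
We put
$$\pi:=\lim_{t\to0^+}t^{-1}A_t,\qquad \rho(x):=\max_j\|x^{(j)}\|^{1/w_j}.$$

Thus $\pi x=x^{(1)}$ if $w_1=1$, and $\pi=0$ otherwise. The set $\{\rho=1\}$ is compact, and
$$A_sA_t=A_{st},\quad \pi A_t=t\pi,\quad \rho(A_tx)=t\rho(x),\quad \|x\|\le l\rho(x)\ \text{ if }\rho(x)\le1. \tag{1}$$

**Remark 2.** A nonzero invariant subspace of a diagonalizable operator contains an eigenvector. Hence a subspace $W$ such that $A_{1/2}W\subset W$ and $W\cap X_j=\{0\}$ for all $j$ equals $\{0\}$.

**Definition 3.** A family $(E_t)_{0<t<t_0}$ of compact convex sets is *regular* if $\{(t,x):x\in E_t\}$ is semialgebraic and
$$0\in\operatorname{int}E_t,\qquad E_s\subset E_t\subset t\mathbb B\quad\text{for }0<s\le t<t_0.$$
A dilation $A$ is *adapted* to this family if there exist $c_1,c_2>0$ such that
$$c_1\mathbb B\subset A_t^{-1}(E_t-E_t)\subset c_2\mathbb B\quad\text{for all small }t>0. \tag{2}$$

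**Proposition 4.** *Every regular family has an adapted dilation.*

**Proof.** We start with a filtration by growth rates, as in the theory of Lyapunov exponents. Let $\|\cdot\|_t$ be the norm with unit ball $E_t-E_t$. By (S1), for each $u\neq0$,
$$\|u\|_t=b(u)t^{-w(u)}(1+o(1)),\qquad b(u)>0,\quad w(u)\in\mathbb Q.$$
Since $E_t\subset t\mathbb B$, we have $w(u)\ge1$. The sets $W_a:=\{u:\|u\|_t=O(t^{-a})\}$ are nested subspaces, and distinct values of $w$ give distinct subspaces. So $w$ takes finitely many values $w_1<\dots<w_l$. Put $X_1:=W_{w_1}$ and $X_j:=W_{w_j}\cap W_{w_{j-1}}^\perp$ for $j>1$. Then $w=w_j$ on $X_j\setminus\{0\}$.

Let $A$ be the corresponding dilation, and consider the norms $N_t(v):=\|A_tv\|_t$. For fixed $v$, the function
$$t\mapsto N_t(v)\le\sum_jt^{w_j}\|v^{(j)}\|_t$$
is semialgebraic and bounded near $0$. By (S1), $N_t$ converges pointwise to a seminorm $N$. Boundedness on a basis shows that the $N_t$ have a common Lipschitz constant for small $t$. Hence the convergence is uniform on $\mathbb B$. Moreover,
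$$N(v)=b(v)>0\quad\text{for }v\in X_j\setminus\{0\}. \tag{3}$$

The inclusion $E_{t/2}\subset E_t$ gives
$$N_t(A_{1/2}v)=\|A_{t/2}v\|_t\le\|A_{t/2}v\|_{t/2}=N_{t/2}(v).$$
Therefore $N(A_{1/2}v)\le N(v)$, and the subspace $N^{-1}(0)$ is invariant under $A_{1/2}$. By (3) and Remark 2, $N$ is a norm. Since $A_t^{-1}(E_t-E_t)$ is the unit ball of $N_t$, uniform convergence yields (2). $\square$

The construction is explicit: $w(u)$ is the exponent of the length of the longest chord of $E_t$ parallel to $u$.

**Proposition 5.** *If $A$ is adapted to a regular family, then there exist $z\in\mathbb R^n$ and $\delta,R>0$ such that*
$$z+\delta\mathbb B\subset A_t^{-1}E_t\subset R\mathbb B\quad\text{for all small }t>0. \tag{4}$$

**Proof.** Since $0\in E_t$, we can take $R=c_2$. The support functions $\sigma_t$ of $A_t^{-1}E_t$ are $R$-Lipschitz, vanish at $0$, and are semialgebraic in $t$. By (S1), they converge uniformly on $\mathbb B$ to a finite sublinear function $\sigma$, which is the support function of a compact convex set $M$.

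By (2), $\sigma(u)+\sigma(-u)\ge c_1$ for all unit vectors $u$. So $M$ lies in no hyperplane and contains a ball $z+2\delta\mathbb B$. For small $t$, we then have $\sigma_t(u)\ge\langle u,z\rangle+\delta$ for all unit $u$. This is the first inclusion in (4). $\square$

## 3. Lower and upper derivatives along a dilation

Let $I:=\{1,\dots,p\}$ and $\bar{\mathbb R}^p_+:=[0,\infty]^p$. Inequalities between vectors, and their lower and upper limits, are understood componentwise. This agrees with [1, Proposition 7].

**Definition 6.** For $f:\mathbb R^n\to\mathbb R^p$, a dilation $A$ and a positive integer $m$, put
$$\underline d^m_Af(\bar x;y):=\liminf_{(t,v)\to(0^+,y)}\frac{f(\bar x+A_tv)-f(\bar x)}{t^m}.$$
The upper limit is denoted by $\overline d^m_Af(\bar x;y)$. We write $d^m_Af(\bar x;y)$ for the limit when it exists in $\mathbb R^p$. For a set $C\ni\bar x$, put
$$K_A(C,\bar x):=\{y:\ \bar x+A_{t_\nu}v_\nu\in C\text{ for some sequence }(t_\nu,v_\nu)\to(0^+,y)\}.$$

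We use the same notation for extended-real-valued functions that are finite at $\bar x$. When $A_tv=tv$, we omit the subscript $A$ and recover the derivatives of [1,2] and the contingent cone.

The set $K_A(C,\bar x)$ is closed and invariant under all $A_\tau$. Each component of $\underline d^m_Af(\bar x;\cdot)$ is lower semicontinuous, and
$$\underline d^m_Af(\bar x;A_\tau y)=\tau^m\underline d^m_Af(\bar x;y)\quad\text{for }\tau>0. \tag{5}$$

Suppose that $d^m\psi(\bar x;y)$ exists for all $y$. Then
$$d^m\psi(\bar x;0)=0,\qquad \psi(x)-\psi(\bar x)=O(\|x-\bar x\|^m),\qquad d^m_A\psi(\bar x;y)=d^m\psi(\bar x;\pi y). \tag{6}$$
The first relation follows by taking $v=0$. The second holds because the difference quotient is bounded for $(t,v)$ near $(0^+,0)$. The third follows from $t^{-1}A_tv\to\pi y$.

**Definition 7.** A function $f$ is *$m$-admissible* at $\bar x$ if $f=\varphi+\psi$ on an open ball centered at $\bar x$, where the components of $\varphi$ are finite, convex and semialgebraic, $\varphi(\bar x)=0$, and $d^m\psi(\bar x;y)$ exists for all $y$.

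**Proposition 8.** *Sums of $m$-admissible functions are $m$-admissible. Moreover, $f$ is $m$-admissible at $\bar x$ in each of the following cases:*

(a) *$d^mf(\bar x;y)$ exists for all $y$.*

(b) *The components of $f$ are convex and semialgebraic near $\bar x$.*

(c) *$f$ is $C^m$ near $\bar x$, and each $f_i$ has the same Taylor polynomial of degree $m-1$ at $\bar x$ as some function $h_i$ that is convex and $C^m$ near $\bar x$.*

**Proof.** Only (c) with $m\ge2$ needs an argument. Let $\bar x=0$, and let $T_i$ be the Taylor polynomial of $h_i$ of degree $m$. Then $\nabla^2T_i(x)=\nabla^2h_i(x)+o(\|x\|^{m-2})$, while all eigenvalues of the Hessian of $\|x\|^m$ are at least $m\|x\|^{m-2}$. Hence the semialgebraic function $\varphi_i(x):=T_i(x)-T_i(0)+\|x\|^m$ is convex near $0$.

The function $f_i-f_i(0)-\varphi_i$ differs by $o(\|x\|^m)$ from a continuous function that is positively homogeneous of degree $m$. So it has a finite derivative $d^m$ in every direction. $\square$

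Case (c) covers all $C^m$ functions if $m\le2$, and all $C^3$ functions with positive semidefinite Hessians at $\bar x$ if $m=3$.

## 4. Multiobjective optimization

Given $f:\mathbb R^n\to\mathbb R^p$ and $\bar x\in S\subset\mathbb R^n$, consider the problem
$$\min\{f(x):x\in S\} \tag{7}$$
with the componentwise order. Put $F(x):=\max_{i\in I}(f_i(x)-f_i(\bar x))$. Let $F^S$ equal $F$ on $S$ and $\infty$ outside $S$.

**Definition 9** ([16]). The point $\bar x$ is a *strict local Pareto minimizer of order $m$*, written $\bar x\in\operatorname{StrL}(m,f,S)$, if there exists $\alpha>0$ such that
$$F(x)\ge\alpha\|x-\bar x\|^m\quad\text{for all }x\in S\text{ near }\bar x. \tag{8}$$

The formulation in [1,16] amounts to (8) with $\operatorname{dist}(f(x)-f(\bar x),-\mathbb R^p_+)$ in place of $F(x)$. The two are equivalent, since this distance lies between $F(x)^+$ and $\sqrt p\,F(x)^+$, where $a^+:=\max\{a,0\}$.

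Explicit constraints will have the form
$$S=\{x\in C:g(x)\le0\},\qquad g:\mathbb R^n\to\mathbb R^q,\quad g(\bar x)=0, \tag{9}$$
where $q=0$ is allowed. Inactive constraints that are continuous at $\bar x$ can be deleted beforehand. We put
$$G(x):=\max\{\operatorname{dist}(x,C),g_1(x),\dots,g_q(x)\}.$$

Our first hypothesis is the following.

**(H1)** The function $f=\varphi+\psi$ is $m$-admissible at $\bar x$. The set $S$ is given by (9), with $C$ closed, convex and semialgebraic. For some positive integer $k$, the function $g=\gamma+\chi$ is $k$-admissible at $\bar x$, with convex part $\gamma$, and
$$\operatorname{dist}(x,S)^k\le c\,G(x)^m\quad\text{for }x\text{ near }\bar x. \tag{10}$$

**Proposition 10.** *Let $f$ be $m$-admissible at $\bar x$, and let $S$ be given by (9) with $C$ closed, convex and semialgebraic. Then (H1) holds in each of the following cases:*

(a) *The $g_j$ are convex and semialgebraic near $\bar x$.*

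(b) *$g$ is $m$-admissible at $\bar x$ and $\operatorname{dist}(x,S)\le cG(x)$ near $\bar x$.*

**Proof.** In case (b), take $k=m$. In case (a), apply (S2) to $\operatorname{dist}(\cdot,S\cap U)$ and $G$ on a small closed ball $U$ centered at $\bar x$. This gives $\operatorname{dist}(x,S)^N\le cG(x)$ on $U$. Take $k=Nm$ and $\chi=0$. $\square$

Under (H1), let $\mathcal L$ be the list of the pairs $(\varphi_i,m)$, $(\gamma_j,k)$ and $(\operatorname{dist}(\cdot,C),k)$. For small $t>0$, the sets
$$E_t:=\{x\in t\mathbb B:\ \eta(\bar x+x)\le t^e\ \text{ for all }(\eta,e)\in\mathcal L\} \tag{11}$$
form a regular family.

**Definition 11.** Under (H1), $A$ denotes any dilation adapted to the family (11), and
$$\Lambda:=K_A(C,\bar x)\cap\{y:\underline d^k_Ag(\bar x;y)\le0\}. \tag{12}$$

Such a dilation exists by Proposition 4. It is constructed without reference to $\psi$ or $\chi$, and without knowing whether $\bar x$ is a minimizer.

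The second hypothesis concerns arbitrary feasible sets.

**(H2)** The function $f=\varphi+\psi$ is $m$-admissible at $\bar x$, and $S\ni\bar x$ is arbitrary. The list $\mathcal L$ consists of the pairs $(\varphi_i,m)$ only, $A$ is adapted to (11), and $\Lambda:=K_A(S,\bar x)$. The finite derivative $d^m_Af(\bar x;y)$ exists for all $y\in\Lambda$.

In both cases, $\Lambda$ is closed, is invariant under all $A_\tau$, and contains $K_A(S,\bar x)$. In all remaining proofs we assume that $\bar x=0$ and $f(\bar x)=0$.

The lower limits of different functions are in general attained along different sequences. The next lemma replaces these sequences by a single curve.

**Lemma 12.** *Assume (H1) or (H2), and let $z$ be as in (4). Let $(\eta,e)\in\mathcal L$, $y\in\mathbb R^n$ and $a\in\mathbb R$ satisfy $\underline d^e_A\eta(\bar x;y)<a$. Then, for each $\theta\in(0,1)$, the point $y_\theta:=(1-\theta)y+\theta z$ satisfies*
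$$\eta(\bar x+A_ty_\theta)\le\big((1-\theta)a+\theta\big)t^e\quad\text{for all small }t>0.$$

**Proof.** For small $t$, put $Y_t:=\{v\in y+\mathbb B:\eta(A_tv)\le at^e\}$. The function $t\mapsto\min\{1,\operatorname{dist}(y,Y_t)\}$ is semialgebraic, and its lower limit at $0$ is zero. By (S1), it tends to zero. So we can choose $v_t\in Y_t$ for all small $t$, with $v_t\to y$. Then
$$z_t:=z+\frac{1-\theta}{\theta}(y-v_t)\to z.$$
By (4), $A_tz_t\in E_t$ for small $t$, and hence $\eta(A_tz_t)\le t^e$. Since $y_\theta=(1-\theta)v_t+\theta z_t$, the assertion follows from the convexity of $\eta$. $\square$

## 5. Necessary optimality conditions

The necessary conditions rest on the following result, in which $\bar x$ is not assumed to be a minimizer.

**Theorem 13.** *Assume (H1) or (H2).*

(a) *If $y\in\Lambda$, $\pi y=0$ and $\underline d^m_Af(\bar x;y)\le0$, then $y=0$.*

(b) *For every $u\in\mathbb R^n$,*
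$$\underline d^mF^S(\bar x;u)=\min\Big\{\max_{i\in I}\underline d^m_Af_i(\bar x;y):\ y\in\Lambda,\ \pi y=u\Big\}, \tag{13}$$
*where $\min\emptyset=\infty$.*

**Proof.** (a) By (6) and the definition of $\Lambda$, we have $\underline d^e_A\eta(0;y)\le0$ for all $(\eta,e)\in\mathcal L$. Lemma 12 with $a=1$ and $\theta=1/2$ gives $\eta(A_ty_{1/2})\le t^e$ for all these pairs and all small $t$.

Since $A_tz\in E_t\subset t\mathbb B$, we have $\|\pi z\|\le1$. As $t^{-1}A_ty_{1/2}\to\pi z/2$, it follows that $A_ty_{1/2}\in t\mathbb B$ for small $t$. Thus $A_ty_{1/2}\in E_t$, and (4) yields $\|y+z\|\le2R$.

By (1) and (5), every vector $A_\tau y$ satisfies the same assumptions as $y$. Hence $\|A_\tau y+z\|\le2R$ for all $\tau>0$. Letting $\tau\to\infty$, we get $y=0$.

(b) Denote the left-hand side of (13) by $\lambda$.

*Step 1.* Suppose that $\lambda<\infty$. We find $y\in\Lambda$ with $\pi y=u$ and $\max_i\underline d_A^mf_i(0;y)\le\lambda$.

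Choose $t_\nu\to0^+$ and $x_\nu\in S$ such that $x_\nu/t_\nu\to u$ and $F(x_\nu)/t_\nu^m\to\lambda$. By (6), for large $\nu$,
$$\varphi_i(x_\nu)\le F(x_\nu)-\psi_i(x_\nu)\le ct_\nu^m.$$
Under (H1) we also have $\gamma_j(x_\nu)\le-\chi_j(x_\nu)\le ct_\nu^k$ and $x_\nu\in C$. So there is a constant $\sigma>0$ such that $x_\nu\in E_{\sigma t_\nu}$ for large $\nu$.

By (4), the vectors $v_\nu:=A_{t_\nu}^{-1}x_\nu$ lie in the bounded set $A_\sigma(R\mathbb B)$. Passing to a subsequence, we get $v_\nu\to y\in K_A(S,0)\subset\Lambda$. Moreover,
$$\pi y=\lim_\nu t_\nu^{-1}A_{t_\nu}v_\nu=u,\qquad \underline d^m_Af_i(0;y)\le\liminf_\nu\frac{f_i(x_\nu)}{t_\nu^m}\le\lambda\quad(i\in I).$$

*Step 2.* Let $y\in\Lambda$ with $\pi y=u$, and let $b$ be a real number greater than $\max_i\underline d^m_Af_i(0;y)$. We show that $\lambda\le b$. Together with Step 1, this proves (13).

Under (H2), choose $(t_\nu,v_\nu)\to(0^+,y)$ with $x_\nu:=A_{t_\nu}v_\nu\in S$. Then $x_\nu/t_\nu\to u$ and $f(x_\nu)/t_\nu^m\to d^m_Af(0;y)$, so $\lambda\le b$.

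Now assume (H1), and let $\varepsilon>0$. By (6) and (12),
$$\underline d^m_A\varphi_i(0;y)<b-d^m\psi_i(0;u),\qquad \underline d^k_A\gamma_j(0;y)<\varepsilon-d^k\chi_j(0;u),$$
and the derivative $\underline d^k_A$ of $\operatorname{dist}(\cdot,C)$ at $(0;y)$ is zero. Apply Lemma 12 to each pair in $\mathcal L$, choosing first $\theta$ and then $t\in(0,\varepsilon)$ small enough. The point $x:=A_ty_\theta$ then satisfies
$$
\begin{aligned}
&\|x/t-u\|\le\varepsilon, &&\varphi_i(x)\le\big(b-d^m\psi_i(0;u)+\varepsilon\big)t^m,\\
&\operatorname{dist}(x,C)\le2\varepsilon t^k, &&\gamma_j(x)\le\big(2\varepsilon-d^k\chi_j(0;u)\big)t^k
\end{aligned}\tag{14}
$$
for all $i,j$. Let $(t_\nu,x_\nu)$ correspond to $\varepsilon=1/\nu$.

Since $\chi_j(x_\nu)/t_\nu^k\to d^k\chi_j(0;u)$, conditions (14) give $G(x_\nu)=o(t_\nu^k)$. By (10), there exist $x'_\nu\in S$ with $\|x'_\nu-x_\nu\|=o(t_\nu^m)$. In particular, $x'_\nu/t_\nu\to u$, and so $\psi_i(x'_\nu)/t_\nu^m\to d^m\psi_i(0;u)$. The convex functions $\varphi_i$ are Lipschitz near $0$. Hence (14) yields
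$$\limsup_\nu\frac{f_i(x'_\nu)}{t_\nu^m}\le b\quad\text{for all }i\in I,$$
and therefore $\lambda\le b$. $\square$

**Corollary 14.** *Assume (H1) or (H2). If $\bar x\in\operatorname{StrL}(m,f,S)$, then*
$$\underline d^m_Af(\bar x;y)\notin-\bar{\mathbb R}^p_+\quad\text{for all }y\in\Lambda\setminus\{0\}. \tag{15}$$

**Proof.** If $\pi y=0$, use Theorem 13(a). Otherwise, (13) and (8) give
$$\max_i\underline d^m_Af_i(0;y)\ge\underline d^mF^S(0;\pi y)\ge\alpha\|\pi y\|^m>0.\qquad\square$$

Unlike [1, Theorem 11], this necessary condition involves the lower derivative. In the next two examples there are no constraints, $\Lambda=\mathbb R^n$, and (15) fails at a strict minimizer for every dilation.

**Example 15** (polynomial data without convexity). Let
$$f(x_1,x_2):=(x_2-x_1^2+x_1^4,\ x_1^2-x_2+x_1^4).$$
Then $F(x)=|x_2-x_1^2|+x_1^4$, so $0\in\operatorname{StrL}(4,f,\mathbb R^2)$. The function $f_1$ vanishes on the curve $\xi(\tau):=(\tau,\tau^2-\tau^4)$, and $f_2$ vanishes on $\zeta(\tau):=(\tau,\tau^2+\tau^4)$.

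Let $A$ be any dilation. As $\tau\to0^+$, each component $\xi(\tau)^{(j)}$ has norm of exact order $\tau$ or $\tau^2$, whereas $\xi(\tau)-\zeta(\tau)=O(\tau^4)$. With $t:=\rho(\xi(\tau))$, we therefore have $\rho(A_t^{-1}\xi(\tau))=1$ and $A_t^{-1}(\xi(\tau)-\zeta(\tau))\to0$. So $A_t^{-1}\xi(\tau)$ and $A_t^{-1}\zeta(\tau)$ have a common cluster point $y\ne0$, and $\underline d^4_Af(0;y)\le0$.

**Example 16** (convex data without semialgebraicity). Let $T:=\bigcup_{j\ge1}\big(1/(2j+1)!,\,1/(2j)!\big]$, and define on $\mathbb R$
$$f_1(x):=2\int_0^{|x|}(|x|-s)\mathbf 1_T(s)\,ds,\qquad f_2(x):=x^2-f_1(x).$$
Both functions are convex and nonnegative, and $F(x)\ge x^2/2$. So $0\in\operatorname{StrL}(2,f,\mathbb R)$.

At $x=1/\nu!$ we have $f_1(x)\le2x^2/(\nu+1)$ for odd $\nu$, and $f_2(x)\le2x^2/(\nu+1)$ for even $\nu$. Every dilation of $\mathbb R$ has the form $A_tv=t^wv$ with $w\ge1$. Hence $\underline d^2_Af(0;1)=(0,0)$.

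## 6. Sufficient optimality conditions

Sufficiency requires no assumptions on the data.

**Theorem 17.** *Let $f$, the set $S\ni\bar x$ and the dilation $A$ be arbitrary. If*
$$\underline d^m_Af(\bar x;y)\notin-\bar{\mathbb R}^p_+\quad\text{for all }y\in K_A(S,\bar x)\setminus\{0\},$$
*then there exists $\alpha>0$ such that*
$$F(x)\ge\alpha\rho(x-\bar x)^m\quad\text{for all }x\in S\text{ near }\bar x. \tag{16}$$
*In particular, $\bar x\in\operatorname{StrL}(m,f,S)$.*

**Proof.** (Following the compactness argument of [1, Theorem 15].) If (16) fails for every $\alpha$, then there exist $x_\nu\in S\setminus\{0\}$ with $x_\nu\to0$ and $F(x_\nu)<t_\nu^m/\nu$, where $t_\nu:=\rho(x_\nu)$. The vectors $A_{t_\nu}^{-1}x_\nu$ belong to $\{\rho=1\}$, so they have a cluster point $y\ne0$. Then $y\in K_A(S,0)$ and $\underline d^m_Af(0;y)\le0$, a contradiction. The last assertion follows from (1). $\square$

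## 7. Characterizations of strict local Pareto minima

We can now state the main result.

**Theorem 18.** *Let $m$ be a positive integer. Assume (H1) or (H2), with $A$ and $\Lambda$ as in Section 4. Then conditions (a)–(d) are equivalent:*

(a) *$\bar x\in\operatorname{StrL}(m,f,S)$.*

(b) *There exists $\beta>0$ such that $\max_{i\in I}\underline d^m_Af_i(\bar x;y)\ge\beta\rho(y)^m$ for all $y\in\Lambda\setminus\{0\}$.*

(c) *$\underline d^m_Af(\bar x;y)\notin-\bar{\mathbb R}^p_+$ for all $y\in\Lambda\setminus\{0\}$.*

(d) *The growth condition (16) holds for some $\alpha>0$.*

*Whether or not these conditions hold,*
$$\liminf_{S\setminus\{\bar x\}\ni x\to\bar x}\frac{F(x)}{\|x-\bar x\|^m}=\min\Big\{\max_{i\in I}\underline d^m_Af_i(\bar x;y):\ y\in\Lambda,\ \|\pi y\|=1\Big\}, \tag{17}$$
*where the left-hand side is $\infty$ if $\bar x$ is isolated in $S$.*

**Proof.** Corollary 14 gives (a) $\Rightarrow$ (c). Since $K_A(S,0)\subset\Lambda$, Theorem 17 and (1) give (c) $\Rightarrow$ (d) $\Rightarrow$ (a). Clearly (b) implies (c).

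If (c) holds, the lower semicontinuous function $\max_i\underline d^m_Af_i(0;\cdot)$ is positive on the compact set $\Lambda\cap\{\rho=1\}$. So it has a positive lower bound there, and (b) follows from (5).

By compactness of the unit sphere, the left-hand side of (17) equals $\min_{\|u\|=1}\underline d^mF^S(0;u)$. Now (13) gives (17). $\square$

**Remark 19.** If $d^mf(\bar x;y)$ exists for all $y$, take $\varphi=0$. Then $E_t=t\mathbb B$, and (H2) holds for every $S$ with $A_tv=tv$. The equivalence of (a)–(c) in this case is [1, Theorem 17].

**Example 20.** Let $S=\mathbb R^2$, $\bar x=0$, $m=3$, $a\in\mathbb R$, and
$$f(x):=\big(|x_1|^{3/2}-x_2,\ x_2^2-a|x_1|^3\big).$$
We have $\overline d^3f_2(0;y)=\infty$ for all $y$, and $\underline d^3f(0;(1,0))=(-\infty,-a)$. So the necessary condition of [1] holds for every $a$, its sufficient conditions fail for every $a\ge0$, and [1, Theorem 17] does not apply.

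Hypothesis (H1) holds with $\psi(x)=(0,-a|x_1|^3)$. For small $t$,
$$[-t/4,t/4]\times[t^{3/2}/2,t^{3/2}]\subset E_t\subset[-t,t]\times[-t^{3/2},t^{3/2}].$$
Hence $A_ty=(ty_1,t^{3/2}y_2)$ is adapted, and
$$\underline d^3_Af_1(0;y)=\begin{cases}-\infty&\text{if }y_2\ge|y_1|^{3/2},\\ \infty&\text{otherwise},\end{cases}\qquad \underline d^3_Af_2(0;y)=y_2^2-a|y_1|^3.$$
By Theorem 18, $0\in\operatorname{StrL}(3,f,\mathbb R^2)$ if and only if $a<1$. The constant (17) equals $1-a$.

## 8. Computation of the dilation for smooth problems

In this section $\bar x=0$ and $f(0)=0$. Let $N\ge1$, and let $\eta_i$ be finitely many functions, convex near $0$, such that
$$\Big|\eta_i(x)-\sum_{\kappa=1}^NP_{i\kappa}(x)\Big|\le\omega(\|x\|)\quad\text{for }x\text{ near }0. \tag{18}$$
Here $P_{i\kappa}$ is a homogeneous polynomial of degree $\kappa$, possibly zero. The function $\omega$ is nondecreasing, with $\omega(\tau)=o(\tau^N)$ and $\omega(\tau)=O(\tau^2)$. Put
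$$\ell_i:=P_{i1},\qquad h_i:=\eta_i-\ell_i\ge0,\qquad L_{i\kappa}:=\{y:P_{i2}(y)=\dots=P_{i\kappa}(y)=0\},$$
with $L_{i1}:=\mathbb R^n$.

Set $Q_0:=\mathbb R^n$ and, for $r=1,\dots,N$,
$$Q_r:=\{y:\ \ell_i(y)\le0\text{ for all }i,\quad P_{i\kappa}(y)=0\text{ whenever }\kappa\ge2\text{ and }\kappa r_i\le r\}. \tag{19}$$
Here $r_i$ is the least $r\in\{1,\dots,N\}$ such that $\ell_i$ vanishes on $Q_r$, and $r_i:=N+1$ if there is no such $r$. The recursion is well defined because (19) involves only those $r_i$ that are smaller than $r$. The sets $Q_r$ decrease. They are polyhedral convex cones by the next lemma, which is a finite-smoothness version of Schulz's result [9].

**Lemma 21.** *Each $L_{i\kappa}$, $1\le\kappa\le N$, is a subspace, and*
$$\operatorname{dist}(x,L_{i\kappa})^\kappa\le c\big(h_i(x)+\omega(\|x\|)\big)\quad\text{for }x\text{ near }0.$$

**Proof.** We omit the index $i$. The set $L_\kappa=\{y:h(\tau y)=o(\tau^\kappa)\}$ is convex, because $h$ is convex and nonnegative. It is also invariant under real multiples, so it is a subspace.

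For $2\le\kappa\le N$, put $Y_\kappa:=L_{\kappa-1}\cap L_\kappa^\perp$, and let $Y:=L_N^\perp=\bigoplus_\kappa Y_\kappa$. We may assume that $Y\neq\{0\}$. Let $D_s$ act on $Y_\kappa$ as multiplication by $s^{1/\kappa}$. For $v=\sum v_\kappa\in Y$, convexity gives
$$0\le h(D_sv)\le\sum_\kappa h(Ns^{1/\kappa}v_\kappa)=O(s)\quad\text{as }s\to0^+.$$
By (18), $h(D_sv)=\sum_as^aH_a(v)+o(s)$ uniformly on bounded sets, where the sum is finite and the $H_a$ are polynomials. The preceding bound forces $H_a=0$ for $a<1$. So $h(D_sv)/s$ converges, uniformly on bounded sets, to a nonnegative convex polynomial $H$ with $H(D_sv)=sH(v)$.

The zero set of $H$ is convex and contains $0$. Together with a segment $[0,v]$, it contains the line through $0$ and $v$. It is therefore a subspace, invariant under $D_s$. On $Y_\kappa\setminus\{0\}$ we have $H=P_\kappa\ne0$, so this subspace is $\{0\}$, as in Remark 2. Thus $H$ has a positive minimum on $\{v\in Y:\sum\|v_\kappa\|^\kappa=1\}$, and uniform convergence gives
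$$\sum_\kappa\|v_\kappa\|^\kappa\le c\,h(v)\quad\text{for small }v\in Y.$$

Write a small $x$ as $u+v$, with $u\in L_N$ and $v\in Y$. Then
$$2h(v/2)\le h(x)+h(-u)\le h(x)+\omega(\|x\|).$$
The assertion follows because $\operatorname{dist}(x,L_\kappa)\le\sum_{j\le\kappa}\|v_j\|$ and $\|v_j\|^\kappa\le\|v_j\|^j$ for $j\le\kappa$. $\square$

**Lemma 22.** (a) *For $1\le r\le N$ and $x$ near $0$,*
$$\operatorname{dist}(x,Q_r)^r\le c\max\{\omega(\|x\|),\ \max_i\eta_i(x)\}.$$

(b) *For $j=1,\dots,N+1$, let $U_j$ be a nonempty compact subset of the relative interior of $Q_{j-1}$. There is a constant $c$ with the following property. For each small $\varepsilon>0$, and all $s>0$ small enough depending on $\varepsilon$, the points*
$$x=\varepsilon\sum_{j=1}^{N+1}s^{1/j}y_j,\qquad y_j\in U_j, \tag{20}$$
*satisfy $\eta_i(x)\le c\varepsilon s+\omega(c\varepsilon s^{1/(N+1)})$ for all $i$.*

**Proof.** (a) Denote the maximum by $s$; we may assume that $s\le1$. By Hoffman's bound [17], the distance to the solution set of a consistent finite linear system is at most a constant times the largest violation of its relations. Since $\ell_i(x)\le\eta_i(x)\le s$, this proves the case $r=1$.

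Let $r\geq 2$, and assume the estimate for smaller indices. If $2r_i\le r$, then
$$|\ell_i(x)|\le c\operatorname{dist}(x,Q_{r_i})\le cs^{1/r_i},$$
and hence $h_i(x)\le cs^{1/r_i}$. With $\kappa:=\lfloor r/r_i\rfloor$, Lemma 21 gives
$$\operatorname{dist}(x,L_{i\kappa})\le cs^{1/(\kappa r_i)}\le cs^{1/r}.$$
The cone $Q_r$ is the intersection of $Q_1$ with these subspaces, so Hoffman's bound completes the induction.

(b) Fix $i$ and put $r:=r_i$. By convexity,
$$h_i(x)\le\sum_jh_i\big((N+1)\varepsilon s^{1/j}y_j\big).$$
The terms with $j\le r$ are $O(s^{2/j})=o(s^{1/r})$.

For $j>r$, put $\kappa:=\lfloor(j-1)/r\rfloor\ge1$. Then $\ell_i(y_j)=0$, $y_j\in L_{i\kappa}$ and $(\kappa+1)r\ge j$. If $\kappa<N$, the $j$-th term is at most $c(\varepsilon s^{1/j})^{\kappa+1}\le c\varepsilon^2s^{1/r}$. The case $\kappa=N$ occurs only for $r=1$ and $j=N+1$, and then the term is at most $\omega(c\varepsilon s^{1/(N+1)})$.

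If $r=1$, then $\ell_i(x)\le c\varepsilon s$, and the assertion follows. If $r\ge2$, then $\ell_i$ is nonpositive and not identically zero on $Q_{r-1}$. So $\ell_i\le-\delta$ on $U_r$ for some $\delta>0$, and
$$\eta_i(x)\le\big(-\delta\varepsilon+c\varepsilon^2+o(1)\big)s^{1/r}<0$$
for small $\varepsilon$ and then small $s$. All estimates are uniform in $y_j\in U_j$. $\square$

**Theorem 23.** *Let $m\ge2$, and let (H1) hold with $C=\mathbb R^n$ and $k=m$. Suppose that each component of $(f,g)$ has an expansion $\sum_{\kappa=1}^{m-1}P_{i\kappa}(x)+O(\|x\|^m)$ in homogeneous polynomials. Define $Q_0,\dots,Q_{m-1}$ as in (19). Put $V_r:=\operatorname{span}Q_r$ for $r<m$, and $V_m:=\{0\}$. Then the dilation given by*
$$A_tx=t^{m/r}x\quad\text{for }x\in V_{r-1}\cap V_r^\perp,\quad r=1,\dots,m,$$
*is adapted to the family (11).*

**Proof.** By (6), the components $\eta_i$ of $(\varphi,\gamma)$ have the same expansions. So (18) holds with $N=m-1$ and $\omega(\tau)=c_0\tau^m$.

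For $x\in E_t$, Lemma 22(a) gives $\operatorname{dist}(x,V_r)\le ct^{m/r}$ for $r<m$. The same holds for $r=m$ because $\|x\|\le t$. This proves the second inclusion in (2).

In Lemma 22(b), take $s=t^m$, and let $U_j$ be a translate of $\delta(\mathbb B\cap V_{j-1})$, with $\delta>0$ small. For a sufficiently small fixed $\varepsilon$, all points (20) belong to $E_t$ when $t$ is small. Consequently,
$$E_t-E_t\supset2\varepsilon\delta\sum_{j=1}^mt^{m/j}(\mathbb B\cap V_{j-1})\supset2\varepsilon\delta A_t\mathbb B.\qquad\square$$

For convex problems, one more step of the recursion decides strict minimality.

**Theorem 24.** *Let $m\ge2$, and let $S$ be given by (9) with $C=\mathbb R^n$. Suppose that the components $\eta_i$ of $(f,g)$ are convex and $C^m$ near $0$, and that $\operatorname{dist}(x,S)\le cG(x)$ near $0$. Define $Q_1,\dots,Q_m$ by (19) from their Taylor polynomials. Then*
$$0\in\operatorname{StrL}(m,f,S)\quad\text{if and only if}\quad Q_m=\{0\}.$$

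**Proof.** Put $\Phi:=\max_i\eta_i$. We first show that (8) is equivalent to
$$\|x\|^m\le c\,\Phi(x)^+\quad\text{for all }x\text{ near }0. \tag{21}$$
Restricting (21) to $S$ gives (8). Conversely, assume (8), and let $x'$ be a point of $S$ nearest to a small $x$. Then $\|x-x'\|\le c\Phi(x)^+$. Since $F$ is Lipschitz near $0$, we get $\alpha\|x'\|^m\le F(x')\le c\Phi(x)^+$. These two estimates imply (21).

Now (18) holds with $N=m$. If $Q_m=\{0\}$, then Lemma 22(a) and $\omega(\tau)=o(\tau^m)$ give (21).

If $Q_m\ne\{0\}$, apply Lemma 22(b) with singletons $U_j=\{y_j\}$, where $y_{m+1}\ne0$, and with a fixed small $\varepsilon$. As $s\to0^+$, the points (20) have norm of exact order $s^{1/(m+1)}$, while $\Phi(x)^+=o(s^{m/(m+1)})$. So (21) fails. $\square$

**Example 25.** Let $f(x):=(x_1^2-x_2,\ x_2^4)$ and $S=\mathbb R^2$. The recursion gives $r_2=1$, $r_1=4$, and
$$Q_1=Q_2=Q_3=\{y:y_2\ge0\},\qquad Q_4=\dots=Q_7=\{y:y_2=0\},\qquad Q_8=\{0\}.$$
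Thus the least integer order of the minimizer $0$ is $8$, although $\liminf_{t\to0^+}F(ty)/t^4>0$ for every $y\neq0$. For $m=8$, Theorem 23 yields $A_ty=(ty_1,t^2y_2)$. The same dilation can be used in Theorem 18 for every perturbation $f+\psi$ such that $d^8\psi(0;y)$ exists for all $y$.
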